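# Policy Iteration with Exploration Solves Discounted Dynamic Programs in Almost Linear Time

Claude

*Autonomous unpublished manuscript*

We study the cost of solving a discounted Markovian decision problem with $n$ states and $m$ controls per state, given its table of $mn^2$ transition probabilities. For every fixed $\eta>0$, we show that an $\epsilon$-optimal policy can be computed with $mn^{2+\eta}$ arithmetic operations, times a factor polylogarithmic in $m$, $n$, $1/\epsilon$, and the horizon $1/(1-\alpha)$. Solving the problem therefore costs little more than reading it. Bounds of this kind were known only when the horizon is at most about $\sqrt n$, or the number of controls is at least about $\sqrt n$. The algorithm generates a logarithmic number of randomized policies, each of which explores enough to cover an optimal policy. Each policy is evaluated under a family of stopping rules. In the coordinates given by these evaluations, policy improvement is a matrix game whose matrix can be applied to accuracy $\delta$ at a cost proportional to $1/\delta$. Fast matrix multiplication is not used.

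*Key words:* Markov decision processes; policy iteration; exploration; stopping; computational complexity; matrix games

*MSC subject classification:* Primary: 90C40, 90C39; secondary: 68Q25, 68W20

## 1. Introduction.

We are given a Markovian decision problem (MDP) with states $i=1,\dots,n$, $n\ge2$, with $m$ controls at each state, and with discount factor $\alpha\in(0,1)$. (A state with fewer controls can be padded with duplicates.) Control $u$ at state $i$ has expected cost $g(i,u)\in[0,1]$ and leads to state $j$ with probability $p_{ij}(u)$. We write $J_\nu$ for the discounted cost vector of a stationary, possibly randomized, policy $\nu$. We write $J^*$ and $Q^*$ for the optimal costs and Q-factors. Given $\epsilon\in(0,1)$, we seek a deterministic policy $\mu$ that is $\epsilon$-optimal, meaning that $\|J_\mu-J^*\|_\infty\le\epsilon$. Throughout,

$$H=\frac1{1-\alpha},\qquad \Lambda=\log\frac{4mnH}{\epsilon},$$

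and $\tilde O(\cdot)$ hides a fixed power of $\Lambda$. Standard facts about MDP may be found in Puterman [16].

When the transition probabilities are given as a table, order $mn^2$ operations are necessary (Chen and Wang [4]). The known upper bounds are of two types.

Those of the first type grow polynomially with the horizon. Value iteration (VI) needs $\tilde O(mn^2H)$ operations. Variance reduction lowers this to $\tilde O(mn^2+mnH^3)$ (Sidford et al. [19]), and further to $\tilde O(mn^2+mnH^2)$ (Jin et al. [12]). Policy iteration (PI) terminates within $\tilde O(mnH)$ iterations (Ye [23], Scherrer [17]), but it may need exponentially many when $\alpha$ is close to 1 (Hollanders et al. [10]). For recent work on exact solution, see Graur et al. [8].

Bounds of the second type come from interior point methods, and are polylogarithmic in the horizon. Lee and Sidford [14] lead to $\tilde O(mn^{2.5})$, which van den Brand et al. [22] improved to $\tilde O(mn^2+n^{2.5})$. General linear programming algorithms (Cohen et al. [6], Jiang et al. [11]) give bounds no better than $(mn)^{\max\{\omega,\,2+1/18\}}$, where $\omega$ is the matrix multiplication exponent. Thus the lower bound has been matched when $H\le\sqrt n$ or $m\ge\sqrt n$. It has not been matched in the basic case of few controls and a long horizon.

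Our starting point is the enhanced PI method of Bertsekas and Yu [3]. They evaluate an arbitrary exploratory policy $\nu$ with an option to stop, and they show that the resulting iteration aims at $J^*$ whatever $\nu$ is. They leave the choice of $\nu$ open, and they point out that heavy exploration makes their method behave like VI. This raises the question of whether a well-chosen exploratory policy, evaluated with stopping, can instead remove the dependence on the horizon.

We show that it can, at almost no cost beyond reading the data. For every positive integer $q\le\Lambda$, our algorithm finds an $\epsilon$-optimal policy with an expected number of

$$m\,n^{2+1/q}\,\Lambda^{O(q)} \tag{1.1}$$

operations (Proposition 6.1). For a suitable $q$, this is $mn^{2+o(1)}$ whenever $\Lambda=n^{o(1)}$. The algorithm differs from that of [3] in two ways. Its stopping rules are prescribed rather than optimized, and its improvement step solves a game rather than a minimization at each state.

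The proof has three parts.

(a) We measure the exploration of a policy by effective resistances. If a policy covers an optimal one in this sense, then a few convex subproblems produce a new policy that still does so, and whose error is smaller by a constant factor. Each subproblem is a matrix game with bounded entries, to be solved to accuracy about $1/n$ regardless of $\alpha$.

(b) A first-order method would need about $n$ passes over the table for such a game. However, a transition law spread over $d$ states should contribute only $1/d$ to any one matrix entry, although it costs $d$ operations to apply. We construct coordinates in which this is true. They are cost vectors of the current policy, stopped at its first widely spread transition or upon entering a random set. In these coordinates, the matrix can be applied to accuracy $\delta$ with $\tilde O(mn/\delta)$ operations. This is the main step.

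(c) A game with such approximations can be solved to accuracy $\delta$ for nearly the price of one product of accuracy $\delta$.

Several of our tools come from earlier work. We rely on fast linear solvers for Markov chains (Cohen et al. [5], Ahmadinejad et al. [1]) and on resistance estimation (Spielman and Srivastava [20]). The weights in (a) are related to the weighted barriers of [14], and concave functions of state frequencies were used for exploration by Hazan et al. [9]. In (b), the use of hitting probabilities of nested or random sets follows Schild et al. [18] and Durfee et al. [7]. Lemma 4.3 is an entropy increment argument, of the kind used for random walks by Benjamini et al. [2]. Part (c) applies the method of Nemirovski [15] with a model matrix treated implicitly, as in Karmarkar et al. [13], and does so recursively, in the manner of Spielman and Teng [21].

Section 2 introduces flows and our measure of exploration. Section 3 gives the algorithm and proves (a). Sections 4 and 5 prove (b) and (c), and §6 combines the three parts.

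## 2. Flows and a measure of exploration.

**2.1. Conventions.** A prime denotes transposition, $e_i$ is a unit vector, and $\mathbf 1$ is the vector of ones. We write $\ell=(i,u)$ for a state-control pair. For $z\in\Re^n$, we put $z^{\rm ext}(i,u)=z(i)$. Arithmetic operations, comparisons, logarithms, exponentials, and random draws have unit cost.

We first replace $p_{ij}(u)$ by $(1-\eta)p_{ij}(u)+\eta/n$, where $\eta=\epsilon/(4H^2)$. Since all cost vectors lie in $[0,H]^n$, this changes each $J_\nu$ by at most $\eta H^2=\epsilon/4$. It therefore suffices to find an $\epsilon/2$-optimal policy for the modified MDP. We work with this MDP from now on, so all transition probabilities are at least $\exp(-O(\Lambda))$.

We use two published results. In both, the stated failure probability is obtained by repetition.

**(F1)** Let $P$ be a substochastic $n\times n$ matrix with $N$ nonzero entries. The solution of $(I-\alpha P)v=b$, or of the transposed system, can be computed to within $\eta\|b\|_2$, with failure probability at most $\eta$, in $(n+N)\log^{O(1)}(nH/\eta)$ operations. This is [1, Theorem 2], implemented with the solver of [5].

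**(F2)** Consider a connected undirected graph with $n$ nodes and with edge conductances in $[\eta,1/\eta]$. All its effective resistances can be estimated to within any fixed relative error, with failure probability at most $\eta$, in $n^2\log^{O(1)}(n/\eta)$ operations [20].

We call an error or a probability *negligible* if it is at most $\exp(-c\Lambda^2)$, where the constant $c$ may be taken as large as we wish. Such accuracy in (F1) costs only a factor $\tilde O(1)$. We do not repeat the qualification "except with negligible probability."

**2.2. Flows.** Define the $mn\times n$ matrix $A$ and the vector $s^*$ by

$$(AJ)(i,u)=J(i)-\alpha\sum_jp_{ij}(u)J(j),\qquad s^*=g-AJ^*\ge0 .$$

A *flow* is a vector $x$ with positive components $x(i,u)$, such that all components of $\rho=A'x$ lie in $[1/2,2]$. Put $x(i)=\sum_ux(i,u)$ and $X=\operatorname{diag}(x(\ell))$. The flow defines the policy $\nu(u\mid i)=x(i,u)/x(i)$. Its components are the discounted state-control frequencies of $\nu$ for the initial weights $\rho$, and they sum to $H\mathbf 1'\rho\le2nH$.

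Let $C$ be the matrix with entries $c_{ij}=\alpha\sum_ux(i,u)p_{ij}(u)$, and let $L=\operatorname{diag}(x(i))-C$. Then $L^{-1}\ge0$, and

$$(LJ)(i)=\sum_ux(i,u)(AJ)(i,u),\qquad L'z=A'Xz^{\rm ext}, \tag{2.1}$$

$$(L\mathbf 1)(i)=(1-\alpha)x(i),\qquad L'\mathbf 1=\rho. \tag{2.2}$$

Let $s=g-AJ_\nu$. Bellman's equation for $\nu$ says that $\sum_ux(i,u)s(i,u)=0$ for all $i$. Hence the *error* of $x$ can be written in two ways,

$$\Delta(x)=x's^*=\rho'(J_\nu-J^*)\le2nH,$$

and we have

$$s'\xi=\xi's^*-\Delta(x)\qquad\text{whenever } A'\xi=\rho. \tag{2.3}$$

The vector $w^*=L(J_\nu-J^*)$ has components $\sum_ux(i,u)s^*(i,u)$. Thus

$$w^*\ge0,\qquad \mathbf 1'w^*=\Delta(x). \tag{2.4}$$

Fix an optimal deterministic policy, and let $x^*$ be its frequency vector for the same initial weights $\rho$. Then $x^*\ge0$, $A'x^*=\rho$, and $(x^*)'s^*=0$.

**2.3. Resistances.** By Equation (2.2),

$$v'Lv=\frac12\sum_{i,j}c_{ij}\big(v(i)-v(j)\big)^2+\frac12\sum_i\big((1-\alpha)x(i)+\rho(i)\big)v(i)^2. \tag{2.5}$$

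This is the energy of an electrical network with an additional grounded node $0$, where $v(0)=0$. Its effective resistances are

$$R(i,j)=\max_{v\ne0}\frac{(v(i)-v(j))^2}{v'Lv},\qquad i,j=0,\dots,n.$$

We define

$$\sigma_x(i,u)=(1-\alpha)R(i,0)+\alpha\sum_jp_{ij}(u)R(i,j)+\frac1{m\,x(i,u)},\qquad \kappa(x)=\sigma_x'x^*.$$

The number $\sigma_x(i,u)$ is small when $\nu$ uses $(i,u)$ often and connects $i$ well with the successors of $(i,u)$. Thus $\kappa(x)$ is small when $\nu$ explores the places where the optimal policy goes. The algorithm never computes $\kappa(x)$. By (F2), it can compute $\tilde\sigma$ with $\sigma_x\le\tilde\sigma\le2\sigma_x$ in $\tilde O(mn^2)$ operations, provided that $\min_\ell x(\ell)\ge\exp(-O(\Lambda))$.

**Lemma 2.1.** *Let $x$ be a flow.*

(a) *$|(AJ)(\ell)|\le\sigma_x(\ell)\,\|LJ\|_1$ for all $J$ and $\ell$.*

(b) *$\sigma_x'x\le3n$.*

(c) *If $\bar x$ is a flow with $\bar x\ge\theta x$ and $A'\bar x\ge\theta A'x$ for some $\theta>0$, then $\sigma_{\bar x}\le\sigma_x/\theta$.*

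*Proof.* (a) By linearity we may take $J=L^{-1}e_k\ge0$. Since

$$(AJ)(i,u)=(1-\alpha)J(i)+\alpha\sum_jp_{ij}(u)\big(J(i)-J(j)\big),$$

it suffices to prove that $|J(i)-J(j)|\le R(i,j)$ for $i,j=0,\dots,n$. Suppose that $a=J(i)>J(j)=b$. Write $J=v_-+v+v_+$, where $v_-=\min\{J,b\}$ and $v_+=\max\{J-a,0\}$. Then $0\le v\le a-b$.

Wherever $v>0$, the vector $v_-$ attains its maximum, so $Lv_-\ge0$ there by Equation (2.2). Wherever $v_+>0$, the vector $v$ attains its maximum, so $L'v\ge0$ there. Hence

$$v'Lv\le v'LJ=v(k)\le a-b.$$

Since $v(i)-v(j)=a-b$, we obtain $R(i,j)\ge a-b$.

(b) Let $U=(L+L')/2$ and $e_0=0$, so that $R(i,j)=(e_i-e_j)'U^{-1}(e_i-e_j)$. Expanding $\operatorname{trace}(U^{-1}U)=n$ by Equation (2.5), we see that the resistance terms contribute at most $2n$ to $\sigma_x'x$. The remaining terms contribute $n$.

(c) Every coefficient in Equation (2.5) for $\bar x$ is at least $\theta$ times the corresponding coefficient for $x$. □

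## 3. A policy iteration algorithm with exploration.

**3.1. The improvement problem.** Put

$$T=\lceil\log_2(3mn)\rceil+1,\qquad K=600\,T^3 .$$

Let $x$ be a flow, let $\Gamma>0$, and let $\pi$ be a probability distribution on the state-control pairs. To a vector $\xi\ge0$ of proposed frequencies, we associate the solution $z$ of $L'z=A'\xi$. Note that $z=\mathbf 1$ exactly when $A'\xi=\rho$.

We say that $\xi$ *solves the improvement problem* $(x,\Gamma,\pi)$ if

$$s'(\xi-\xi^\circ)+w'(z-\mathbf 1)+\frac\Gamma4\sum_\ell\pi(\ell)\frac{\xi^\circ(\ell)-\xi(\ell)}{x(\ell)+\xi(\ell)}\le\frac\Gamma4 \tag{3.1}$$

for all $\xi^\circ$ and $w$ that satisfy

$$\xi^\circ\ge0,\qquad A'\xi^\circ=\rho,\qquad \sigma_x'\xi^\circ\le(K+3)n,\qquad \|w\|_1\le3\Gamma. \tag{3.2}$$

This is an approximate optimality condition. The objective behind it is the cost $s'\xi$, plus the penalty $3\Gamma\|z-\mathbf 1\|_\infty$, minus the exploration bonus $(\Gamma/4)\sum_\ell\pi(\ell)\log(x(\ell)+\xi(\ell))$. We show how to compute a solution in §6.

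**Lemma 3.1.** *Let $\Delta(x)\le\Gamma$, let $\xi$ solve the improvement problem, and put*

$$\hat x=x+\tfrac14(\xi-Xz^{\rm ext}),\qquad \theta=\min\{1,\,Kn/\kappa(x)\}. \tag{3.3}$$

*Then $A'\hat x=\rho$, $\hat x\ge x/2$, and*

$$\theta\sum_\ell\pi(\ell)\frac{x^*(\ell)}{\hat x(\ell)}\le24 .$$

*If $\theta=1$, then also $\Delta(\hat x)\le7\Gamma/8$.*

*Proof.* The vector $\xi^\circ=\theta x^*+(1-\theta)x$ satisfies (3.2) by Lemma 2.1(b). By Equation (2.3), $s'\xi^\circ=-\theta\Delta(x)$. Put $\Sigma=\theta\sum_\ell\pi(\ell)x^*(\ell)/(x(\ell)+\xi(\ell))$. Since $\sum_\ell\pi(\ell)\xi(\ell)/(x(\ell)+\xi(\ell))\le1$, Equation (3.1) gives

$$s'\xi+\theta\Delta(x)+w'(z-\mathbf 1)+\frac\Gamma4\Sigma\le\frac\Gamma2 . \tag{3.4}$$

Take $w=w^*+te_i$, with $t\in\{0,3\Gamma/2\}$. We have $s'\xi+z'w^*=\xi's^*\ge0$. Hence, by Equation (2.4),

$$t\big(z(i)-1\big)+\frac\Gamma4\Sigma\le\frac{3\Gamma}2 .$$

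It follows that $\Sigma\le6$ and $z\le2\cdot\mathbf 1$. The second inequality gives $\hat x\ge x/2+\xi/4$, and the first then gives the bound 24. The identity $A'\hat x=\rho$ follows from Equation (2.1).

By Equation (2.3) and Bellman's equation for $\nu$, we have $\Delta(\hat x)=\Delta(x)+s'\xi/4$. If $\theta=1$, then Equation (3.4) with $w=0$ gives $s'\xi\le\Gamma/2-\Delta(x)$. Thus $\Delta(\hat x)\le3\Delta(x)/4+\Gamma/8\le7\Gamma/8$. □

**3.2. The algorithm and its convergence.** The pairs that most need a bonus depend on the flow being computed. We therefore solve several improvement problems, and raise the weights where they prove too small.

> **Iteration from $(x,\Gamma)$:**
>
> (1) Set $v_0(\ell)=1/m$ for all $\ell$.
>
> (2) For $t=0,\dots,T-1$, solve the improvement problem $(x,\Gamma,v_t/\|v_t\|_1)$, and form $\hat x_t$ by Equation (3.3). Compute $\tilde\sigma_t$ with $\sigma_{\hat x_t}\le\tilde\sigma_t\le2\sigma_{\hat x_t}$, and set
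> $$v_{t+1}(\ell)=v_t(\ell)+\hat x_t(\ell)\,\tilde\sigma_t(\ell).$$
>
> (3) Return $x^+=\frac1T\sum_{t<T}\hat x_t$.

**Proposition 3.1.** *If $\Delta(x)\le\Gamma$, then $A'x^+=\rho$, $x^+\ge x/2$, and*

$$\kappa(x^+)\le\tfrac14\max\{Kn,\ \kappa(x)\}.$$

*If moreover $\kappa(x)\le Kn$, then $\Delta(x^+)\le7\Gamma/8$.*

*Proof.* All assertions except the bound on $\kappa$ follow from Lemma 3.1 by averaging. For each $\ell$, there is some $t<T$ with

$$\hat x_t(\ell)\,\sigma_{\hat x_t}(\ell)\le v_t(\ell).$$

Otherwise $v_t(\ell)$ would at least double at every step. The left-hand side for $t=T-1$ would then exceed $2^{T-1}/m\ge3n$, contrary to Lemma 2.1(b).

Since $x^+\ge\hat x_t/T$, Lemma 2.1(c) now gives $\sigma_{x^+}(\ell)\le T\sum_tv_t(\ell)/\hat x_t(\ell)$. Also, $\|v_t\|_1\le n+6nt\le6nT$. By Lemma 3.1,

$$\theta\,\kappa(x^+)\le24\,T\sum_{t<T}\|v_t\|_1\le144\,T^3n\le Kn/4. \qquad\square$$

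We start from the flow of the uniform policy for $\rho=\mathbf 1$, computed by (F1). We use $\Gamma=2nH$ in the first $\lceil\log_2(20H)\rceil+1$ iterations. After that, we multiply $\Gamma$ by $0.9$ before each iteration.

Because (F1) is inexact, the computed flow differs from $x^+$ by a negligible relative error in each component. We take the computed vector as the next flow, with its own $\rho=A'x$. This changes $\rho$ negligibly. It changes $\Delta$, $x^*$, and $\sigma$ by negligible relative amounts, the last by Lemma 2.1(c). Thus, over $O(\Lambda)$ iterations, the iterates remain flows. Proposition 3.1 holds for them with $x/3$, $1/2$, and $0.9$ in place of $x/2$, $1/4$, and $7/8$.

**Proposition 3.2.** *After $O(\Lambda)$ iterations, the current policy $\nu$ satisfies $\|J_\nu-J^*\|_\infty\le\epsilon/(16H)$. Until then, all components of all flows are at least $\exp(-O(\Lambda))$.*

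*Proof.* Equation (2.5) gives $v'Lv\ge\|v\|_2^2/4$, so $R(i,j)\le8$. The initial flow has $x(\ell)\ge1/(2m)$. Hence it has $\sigma_x(\ell)\le10$ and $\kappa(x)\le20nH$.

Every flow satisfies $\Delta\le2nH$. So after $\lceil\log_2(20H)\rceil$ iterations we have $\kappa\le Kn$. From then on, Proposition 3.1 preserves both $\kappa\le Kn$ and $\Delta\le\Gamma$. We stop when $\Gamma\le\epsilon/(32H)$, and use $\|J_\nu-J^*\|_\infty\le2\Delta(x)$. The last assertion holds because an iteration reduces a component by a factor of at most 3. □

## 4. Policy evaluation with stopping.

In this section we fix a flow $x$ with components at least $\exp(-O(\Lambda))$, and a positive integer $q\le\Lambda$. Condition (3.1) tests $A'\xi-\rho$ against the vectors $L^{-1}w$. We will replace the columns of $L^{-1}$ by a family of vectors that represents them with small coefficients and is much cheaper to use.

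**Proposition 4.1.** *With an expected number of $\tilde O(mn^{2+1/q})$ operations, one can compute, to negligible error, a matrix $W$ with $n$ rows and $\tilde O(n)$ columns that has the following properties.*

(a) *Every column $\psi$ satisfies $\|L\psi\|_1\le2$.*

(b) *For every $w$ there is a $y$ with $Wy=L^{-1}w$ and $\|y\|_1\le\Theta\|w\|_1$. Here $\Theta=\Lambda^{O(q)}$ is a known number.*

(c) *Let $\exp(-O(\Lambda^2))\le\delta<1$. With $\tilde O(mn^2)$ further operations, one can prepare a matrix that is within $\delta$ of $XAW$ in every entry. This matrix and its transpose can be applied, to negligible error, in $\tilde O(mn+\bar n/\delta)$ operations. The random number $\bar n$ depends only on the construction of $W$, and $E[\bar n]=\tilde O(n)$.*

The proof uses three lemmas.

**4.1. Diffuse transitions.** Let $d_k=n^{k/q}$ for $k=0,\dots,q$. Given a set $\mathcal D_k$ of transitions $(i,j)$, let $C_k$ agree with $C$ on $\mathcal D_k$ and vanish elsewhere. Put

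$$a_k=C_k\mathbf 1,\qquad b_k=C_k'\mathbf 1 .$$

**Lemma 4.1.** *In $\tilde O(mn^2)$ operations one can find sets $\mathcal D_0\supset\dots\supset\mathcal D_q$, with $\mathcal D_0$ containing all transitions and $\mathcal D_q$ empty, such that only $\tilde O(nd_k)$ transitions lie outside $\mathcal D_k$, and*

$$c_{ij}\le\frac{\min\{a_k(i),\,b_k(j)\}}{d_k},\qquad\forall\,(i,j)\in\mathcal D_k. \tag{4.1}$$

*Proof.* The assertions are trivial for $k=0$ and $k=q$. For the other $k$, start from $\mathcal D_{k-1}$. As long as some transition violates (4.1) for the current row and column sums, delete it. Each deletion multiplies one of these $2n$ sums by at most $1-1/d_k$. A nonzero sum lies between $\exp(-O(\Lambda))$ and $2nH$, so there are $O(nd_k\Lambda)$ deletions. Violating transitions are found by keeping the rows and columns sorted. □

Let $A_k$ be obtained from $A$ by omitting the terms $p_{ij}(u)$ with $(i,j)\in\mathcal D_k$. Put $L_k=L+C_k$ and $G_k=L_k^{-1}\ge0$. Then $G_0$ is diagonal, $G_q=L^{-1}$, and

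$$(L_kJ)(i)=\sum_ux(i,u)(A_kJ)(i,u),\qquad L_k\mathbf 1\ge a_k,\qquad L_k'\mathbf 1=\rho+b_k. \tag{4.2}$$

**4.2. Stopping at random sets.** For a set of states $S$, delete from $L_k$ the rows and columns in $S$, invert the remaining matrix, and pad it with zeros. Call the result $G_{k,S}$.

The number $(G_{k,S}w)(i)$ is the cost of a stopped process. It starts at $i$, follows $\nu$, and pays $w(j)/x(j)$ at each visit to $j$. It stops when it enters $S$ or makes a transition in $\mathcal D_k$. By (F1) and Lemma 4.1, a product with $G_{k,S}$ or its transpose costs $\tilde O(nd_k)$ operations.

Put $\Pi_{k,S}=I-L_kG_{k,S}$.

**Lemma 4.2.** *Let $w$ be a probability vector, and let $\psi=G_{k,S}w$.*

(a) *The vector $\Pi_{k,S}w$ is nonnegative, is supported on $S$, and has sum at most 1. If $S\subset\bar S$, then $G_{k,S}=G_{k,\bar S}+G_{k,S}\Pi_{k,\bar S}$.*

(b) *$\psi\ge0$, $(\rho+b_k)'\psi\le1$, and $\|L\psi\|_1\le2$.*

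(c) *If $S$ consists of $N-1$ independent uniform draws from the states, independent of $w$, then*

$$E\|XA_k\psi\|_1\le2(1+n/N).$$

*Proof.* We omit the subscript $k$ from $G$ and $\Pi$.

(a) If $v$ vanishes on $S$, then $G_SL_kv=v$. Applied to the columns of $G_{\bar S}$, this gives the stated identity. It also gives $\Pi_SL_ke_i=0$ for $i\notin S$. For $i\in S$ we have $\Pi_Se_i=e_i$.

Consider the reversed chain that moves from $i$ to $j$ with probability $(C-C_k)(j,i)/x(i)$. It terminates with the remaining probability, which is positive by Equation (4.2). The last two relations for $\Pi_S$ are the first-step equations for the hitting distribution of this chain. Hence $\Pi_S(j,i)$ is the probability that the chain, started at $i$, enters $S$ and first does so at $j$. This proves (a).

(b) Clearly $\psi\ge0$. By Equation (4.2), $(\rho+b_k)'\psi=\mathbf 1'(w-\Pi_Sw)\le1$. Moreover,

$$L\psi=w-\Pi_Sw-C_k\psi\le w,\qquad \mathbf 1'L\psi=\rho'\psi\ge0 .$$

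Thus the positive and negative parts of $L\psi$ each have sum at most 1.

(c) We may take $w=e_i$. Fix a state $j$, and put $h=\Pi_{S\cup\{j\}}(j,i)$. We claim that

$$\sum_ux(j,u)\,\big|(A_k\psi)(j,u)\big|\le2h. \tag{4.3}$$

By (a), $\psi=\psi_1+h\psi_2$, where $\psi_1=G_{S\cup\{j\}}e_i$ and $\psi_2=G_Se_j$.

The vector $\psi_1$ is nonnegative and vanishes at $j$. So the numbers $x(j,u)(A_k\psi_1)(j,u)$ are all nonpositive. Their sum is $(L_k\psi_1)(j)=e_i(j)-h\ge-h$.

If $j\in S$, then $\psi_2=0$. Otherwise, $\psi_2$ vanishes on $S$ and $L_k\psi_2$ vanishes off $S\cup\{j\}$, so $\psi_2$ attains its maximum at $j$. The numbers $x(j,u)(A_k\psi_2)(j,u)$ are then all nonnegative, and their sum is 1. This proves (4.3).

Now $\sum_j\Pi_{S\cup\{j\}}(j,i)$ is the expected number of distinct states that the reversed chain visits up to and including its entry into $S$. Condition on the path of the chain. Its $(t+1)$st distinct state is counted only if the first $t$ lie outside $S$. The expectation over $S$ is therefore at most

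$$\sum_{t=0}^{n-1}(1-t/n)^{N-1}\le1+n/N. \qquad\square$$

**4.3. Passing from one level to the next.** Computing all $n$ columns of $G_{k+1}$ would be too expensive. We show that about $n/d_k$ evaluations suffice, once $G_k$ is available.

Fix $k<q$, and put $D=C_k-C_{k+1}$. Since $D=L_k-L_{k+1}$,

$$G_{k+1}=G_k+G_{k+1}DG_k. \tag{4.4}$$

Let $\mathcal I$ be a random set that contains each state independently with probability $p=\min\{1,800/d_k\}$. Put $\gamma=1/\log(400nH)$ and $K_0=\lceil600/\gamma\rceil$.

**Lemma 4.3.** *For each state $i_0$, with probability at least $1/2$ there are vectors $v$, $y$, and $r$ such that*

$$G_{k+1}e_{i_0}=G_kv+G_{k+1}Dy+G_{k+1}r,$$

*where $y$ is nonnegative and supported on $\mathcal I$, and*

$$\|v\|_1\le K_0,\qquad \|Dy\|_1\le5,\qquad \|r\|_1\le1/2 .$$

*Proof.* Write $a=a_k$, $b=b_k$, and $d=d_k$. Define

$$w_0=e_{i_0},\qquad \psi_t=G_kw_t,\qquad w_{t+1}=D\psi_t .$$

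By Equation (4.2), $G_ka\le\mathbf 1$ and $(\rho+b)'G_k=\mathbf 1'$. Hence $\|w_{t+1}\|_1\le b'\psi_t\le\|w_t\|_1\le1$, and $\psi_0\le2\cdot\mathbf 1$. Iterating Equation (4.4), we obtain

$$G_{k+1}e_{i_0}=G_k(w_0+\dots+w_t)+G_{k+1}D\psi_t. \tag{4.5}$$

We will find a time $t<K_0$ at which $D\psi_t$ can be estimated by sampling.

Put $h_t(i)=w_{t+1}(i)/a(i)$, with $h_t(i)=0$ if $a(i)=0$. Call $(i,j)$ *steep* at time $t$ if $\psi_t(j)>8h_t(i)$. We show that steep transitions decrease the potential

$$\Phi_t=\sum_jb(j)\,\psi_t(j)^{1+\gamma},$$

which is nonnegative and satisfies $\Phi_0\le2^\gamma$.

We have $\psi_{t+1}(j)=\sum_iG_k(j,i)a(i)h_t(i)$, and the weights $G_k(j,i)a(i)$ have sum at most 1. By Jensen's inequality and $b'G_k\le\mathbf 1'$,

$$\Phi_{t+1}\le\sum_ia(i)\,h_t(i)^{1+\gamma}. \tag{4.6}$$

For $Z,h\ge0$, the quantity $Z^{1+\gamma}-h^{1+\gamma}-(1+\gamma)h^\gamma(Z-h)$ is nonnegative by convexity. If $Z>8h$, it is at least

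$$Z^{1+\gamma}\big(1-(1+\gamma)8^{-\gamma}\big)\ge Z^{1+\gamma}\big(1-\exp(-\gamma)\big)\ge\tfrac\gamma2Z^{1+\gamma}.$$

For each $i$ with $a(i)>0$, let $Z$ equal $\psi_t(j)$ with probability $D(i,j)/a(i)$, and equal $0$ with the remaining probability. Its mean is $h=h_t(i)$. Take expectations in the preceding bound, multiply by $a(i)$, and sum over $i$. Using $D'\mathbf 1\le b$ and Equation (4.6), we get

$$\frac\gamma2\sum_{(i,j)\text{ steep}}D(i,j)\,\psi_t(j)^{1+\gamma}\le\Phi_t-\Phi_{t+1}.$$

Choose $t<K_0$ for which the right-hand side is at most $2^\gamma/K_0$. The entries of $D$ sum to at most $2nH$. Treating separately the terms with $\psi_t(j)<1/(200nH)$, we obtain

$$\sum_{(i,j)\text{ steep}}D(i,j)\,\psi_t(j)\le\frac1{100}+\frac{2\,(400nH)^\gamma}{\gamma K_0}\le\frac1{50}. \tag{4.7}$$

This choice of $t$ does not depend on $\mathcal I$.

Let $y(j)=\psi_t(j)/p$ for $j\in\mathcal I$, and $y(j)=0$ otherwise. Put $v=w_0+\dots+w_t$ and $r=D(\psi_t-y)$. Equation (4.5) gives the required identity. Also, $\|v\|_1\le K_0$ and $E\|Dy\|_1\le1$.

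If $p=1$, then $r=0$. Otherwise, split $r$ into its steep and nonsteep terms. By Equation (4.7), the steep terms contribute at most $2/50$ to $E\|r\|_1$. For a nonsteep term, Equation (4.1) gives

$$D(i,j)\,\psi_t(j)\le\frac{a(i)}d\,8h_t(i)=\frac{8\,w_{t+1}(i)}d .$$

The nonsteep part of $r(i)$ thus has mean zero and variance at most $8w_{t+1}(i)^2/(pd)=w_{t+1}(i)^2/100$. It follows that $E\|r\|_1\le0.04+0.1=0.14$.

By Markov's inequality, the probability that $\|r\|_1>1/2$ or $\|Dy\|_1>5$ is at most $0.28+0.2<1/2$. □

**4.4. Proof of Proposition 4.1.** The columns of $W$ of level 0 are the vectors $G_0e_i$, $i=1,\dots,n$. Those of level $k=1,\dots,q$ are constructed as follows.

> **Columns of Level $k$:**
>
> (1) Take $D$ and $\mathcal I$ as in §4.3, with $k-1$ in place of $k$. Draw $O(\Lambda^2)$ independent copies of $\mathcal I$. For each $j$ in their union with $De_j\ne0$, call the probability vector $De_j/\|De_j\|_1$ a *source*.
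>
> (2) Let $\bar t\ge0$ be the least integer such that $2^{\bar t}$ is at least the number of sources. Draw independent uniform states $j_1,\dots,j_{2^{\bar t}-1}$, and put $S_t=\{j_l\mid l<2^t\}$.
>
> (3) Include the columns $G_{k,S_t}e_{j_l}$ for $t<\bar t$ and $2^t\le l<2^{t+1}$. Include also the column $G_{k,S_{\bar t}}w$ for each source $w$.

For each column $\psi$ of level $k$, we compute and store $\psi$ and $XA_k\psi$. This takes $\tilde O(mnd_k)$ operations per column. Level $k\ge1$ has at most $3n$ columns, and $\tilde O(n/d_{k-1})$ in expectation. The expected total is therefore $\tilde O(mn^{2+1/q})$. Part (a) follows from Lemma 4.2(b).

To prove (b), define $\|J\|_W=\min\{\|y\|_1\mid Wy=J\}$. This is a norm, since the columns of level 0 span $\Re^n$. Put $\Theta_k=\max_i\|G_ke_i\|_W$, so that $\Theta_0\le1$. For a source $w$ of level $k$, Lemma 4.2(a) gives

$$G_kw=\sum_{t<\bar t}G_{k,S_t}\Pi_{k,S_{t+1}}w+G_{k,S_{\bar t}}w .$$

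Each term on the right has $\|\cdot\|_W\le1$, because $G_{k,S_t}e_j=0$ for $j\in S_t$. Hence $\|G_kw\|_W\le\log_2n+2$.

Except with negligible probability, every state $i_0$ satisfies the conclusion of Lemma 4.3 for at least one copy of $\mathcal I$. Taking norms in that conclusion, we obtain

$$\Theta_k\le K_0\,\Theta_{k-1}+5(\log_2n+2)+\Theta_k/2 .$$

Since $G_q=L^{-1}$, part (b) holds with $\Theta=(2K_0+10\log_2n+20)^q$.

To prove (c), let $W_k$ consist of the columns of level $k$, and write

$$XAW_k=XA_kW_k-Y_kW_k .$$

Here $Y_k((i,u),j)$ equals $\alpha x(i,u)p_{ij}(u)$ if $(i,j)\in\mathcal D_k$, and is zero otherwise. We approximate the two terms separately.

The first term has been stored. Let $\bar n$ be $n$ plus the sum of the absolute values of the entries of all the matrices $XA_kW_k$. Level 0 contributes $n$ to this sum. At any other level, at most $2^t\le2n$ columns use $S_t$, and they are obtained from probability vectors independent of $S_t$. By Lemma 4.2(c), their expected contribution is at most $6n$. Thus $E[\bar n]=\tilde O(n)$. We discard the stored entries of magnitude at most $\delta/3$, which leaves $O(\bar n/\delta)$ entries.

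For the second term, let $\tilde Y_k$ retain only the entries with $Y_k(\ell,j)>\delta\,b_k(j)/3$. Column $j$ of $Y_k$ sums to $b_k(j)$, so at most $3n/\delta$ entries are retained. By Lemma 4.2(b), each column $\psi$ of $W_k$ satisfies

$$0\le\big((Y_k-\tilde Y_k)\psi\big)(\ell)\le\frac\delta3\,b_k'\psi\le\frac\delta3 .$$

If $d_k\ge3/\delta$, then $\tilde Y_k=0$, by Equation (4.1) and the inequality $Y_k((i,u),j)\le c_{ij}$. If $d_k<3/\delta$, we apply $\tilde Y_kW_k$ in factored form. A product with $W_k$ or $W_k'$ needs one product with each of the $O(\log n)$ matrices $G_{k,S_t}$, or with its transpose. It also needs one product with the matrix of sources, which has $\tilde O(nd_k)$ nonzero entries. The cost is $\tilde O(nd_k)=\tilde O(n/\delta)$.

The total error in each entry is at most $2\delta/3$ plus a negligible amount. The preparation consists of one scan of the stored matrices and of the matrices $Y_k$. □

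## 5. Matrix games with a hierarchy of approximations.

The notation of this section is independent of the preceding sections. Let $Z\subset\Re^N$ be a product of two probability simplices, with points $\zeta=(\zeta^1,\zeta^2)$. For a matrix $M$ of matching size, define the skew-symmetric map

$$\widehat M\zeta=(M\zeta^2,\,-M'\zeta^1).$$

Let $|M|$ be the largest absolute value of an entry of $M$. We consider convex functions of the form

$$f(\zeta)=c'\zeta-\sum_la_l\log(b_l+\zeta_l),\qquad a_l\ge0,\quad b_l>0. \tag{5.1}$$

**Proposition 5.1.** *Let $|M|\le1$, let $\eta\in(0,1)$, and let $q$ be a positive integer. Let $B\ge8$ bound $N$, $1/\eta$, and all $|c_l|$, $a_l$, and $1/b_l$. Suppose that for each $\delta\in(0,1)$ there is a matrix within $\delta$ of $M$ in every entry, such that it and its transpose can be applied in $\mathcal T/\delta$ operations, where $\mathcal T\ge N$. Then with*

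$$\mathcal T\,\eta^{-1-1/q}\,(q\log B)^{O(q)}$$

*operations one can find $\zeta\in Z$ such that*

$$\big(\widehat M\zeta+\nabla f(\zeta)\big)'(\zeta-\zeta^\circ)\le\eta,\qquad\forall\,\zeta^\circ\in Z. \tag{5.2}$$

*Only $q$ values of $\delta$ are used, and products are needed only to accuracy $8^{-q}B^{-O(1)}$.*

*Proof.* Let $\phi(\zeta)=\sum_l\zeta_l\log\zeta_l$, and let $V(\zeta,\bar\zeta)=\sum_l\zeta_l\log(\zeta_l/\bar\zeta_l)$. We use the norm $\|\zeta\|=(\|\zeta^1\|_1^2+\|\zeta^2\|_1^2)^{1/2}$. By Pinsker's inequality, $\phi$ is 1-strongly convex on $Z$ in this norm. Its values on $Z$ differ by at most $2\log N$. Also, $|\bar\zeta'\widehat M\zeta|\le|M|\,\|\zeta\|\,\|\bar\zeta\|$ for every matrix $M$.

Put

$$\lambda_0=\frac\eta{3+2\log N},\qquad \beta=(4/\lambda_0)^{1/q},\qquad \lambda_j=\beta^j\lambda_0,\qquad \tau_j=\frac{\lambda_0^2}{2B^3\,8^j}.$$

For $j<q$, let $M_j$ be the approximation for $\delta=\lambda_j/4$. Let $M_q=0$. Since $\lambda_q=4$, we have $|M_j-M_{j+1}|\le\lambda_{j+1}/2$ for all $j<q$.

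A *task of level $j$* is specified by a function $h$ that is the sum of $f$, an affine function, and a multiple of $\phi$ with coefficient at least $\lambda_j$. It asks for $\zeta\in Z$ such that

$$(\widehat M_j\zeta)'(\zeta-\zeta^\circ)+h(\zeta)-h(\zeta^\circ)\le\tau_j,\qquad\forall\,\zeta^\circ\in Z. \tag{5.3}$$

*A task of level 0 suffices.* Take $h=f+\lambda_0\phi$. In Equation (5.3), replace $\zeta^\circ$ by $\zeta+t(\zeta^\circ-\zeta)$, where $t=\lambda_0/(2B^3)$. Along this step, $\phi$ increases by at most $2t\log N$, by convexity. The function $f$ exceeds its linearization by at most $2B^3t^2$. Dividing by $t$, we obtain

$$\big(\widehat M_0\zeta+\nabla f(\zeta)\big)'(\zeta-\zeta^\circ)\le\lambda_0(2+2\log N).$$

Replacing $M_0$ by $M$ adds at most $\lambda_0/2$. This gives (5.2).

*Reduction of level $j$ to level $j+1$.* Write $\lambda=\lambda_{j+1}$ and $\tau=\tau_{j+1}$. Let $\zeta_0$ be uniform on each simplex. Given $\zeta_t$, let $\bar\zeta_t$ solve the task of level $j+1$ for the function

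$$h(\zeta)+\zeta'(\widehat M_j-\widehat M_{j+1})\zeta_t+\lambda V(\zeta,\zeta_t).$$

Then put $g_t=\widehat M_j\bar\zeta_t$ and

$$\zeta_{t+1}=\arg\min_{\zeta\in Z}\big\{g_t'\zeta+h(\zeta)+\lambda V(\zeta,\zeta_t)\big\}. \tag{5.4}$$

We first assume that the products and the minimization are exact.

Let $\bar g_t=\widehat M_{j+1}\bar\zeta_t+(\widehat M_j-\widehat M_{j+1})\zeta_t$. By the definition of the task, $\bar\zeta_t$ minimizes $\bar g_t'\zeta+h(\zeta)+\lambda V(\zeta,\zeta_t)$ to within $\tau$. This function is $\lambda$-strongly convex. Comparing its value at $\bar\zeta_t$ with its value at the midpoint of $\bar\zeta_t$ and $\zeta_{t+1}$, we get

$$\bar g_t'(\bar\zeta_t-\zeta_{t+1})+h(\bar\zeta_t)-h(\zeta_{t+1})\le\lambda V(\zeta_{t+1},\zeta_t)-\lambda V(\bar\zeta_t,\zeta_t)-\frac\lambda4\|\zeta_{t+1}-\bar\zeta_t\|^2+2\tau .$$

The optimality condition for (5.4) gives, for all $\zeta^\circ\in Z$,

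$$g_t'(\zeta_{t+1}-\zeta^\circ)+h(\zeta_{t+1})-h(\zeta^\circ)\le\lambda V(\zeta^\circ,\zeta_t)-\lambda V(\zeta_{t+1},\zeta_t)-(\lambda+\lambda_j)V(\zeta^\circ,\zeta_{t+1}).$$

Since $g_t-\bar g_t=(\widehat M_j-\widehat M_{j+1})(\bar\zeta_t-\zeta_t)$, we also have

$$(g_t-\bar g_t)'(\bar\zeta_t-\zeta_{t+1})\le\frac\lambda2\|\bar\zeta_t-\zeta_t\|\,\|\bar\zeta_t-\zeta_{t+1}\|\le\lambda V(\bar\zeta_t,\zeta_t)+\frac\lambda4\|\zeta_{t+1}-\bar\zeta_t\|^2 .$$

Adding the three inequalities yields

$$(\widehat M_j\bar\zeta_t)'(\bar\zeta_t-\zeta^\circ)+h(\bar\zeta_t)-h(\zeta^\circ)\le\lambda V(\zeta^\circ,\zeta_t)-\lambda(1+1/\beta)V(\zeta^\circ,\zeta_{t+1})+2\tau. \tag{5.5}$$

The left-hand side is convex in $\bar\zeta_t$, because $\widehat M_j$ is skew-symmetric. Average over $t=0,\dots,\bar t$, with weights proportional to $(1+1/\beta)^t$. The terms in $V$ telescope. At the weighted average of the $\bar\zeta_t$, the left-hand side of (5.3) is therefore at most

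$$2\lambda(1+1/\beta)^{-\bar t}\log N+2\tau .$$

This is at most $3\tau$ for some $\bar t=O(\beta\log(N/\tau))=O(\beta q\log B)$.

Now allow errors of sup-norm at most $\tau/4$ in the linear terms of the two subproblems. The first error turns $2\tau$ into $4\tau$ in Equation (5.5), and the second adds $\tau$. The final bound is then $6\tau\le\tau_j$, as required.

*The minimizations.* Problem (5.4) and the tasks of level $q$ are separable minimizations over $Z$. On each simplex, the optimality condition says that

$$\bar\lambda\log\zeta_l-\frac{a_l}{b_l+\zeta_l}+\bar c_l$$

is the same for all $l$, where $\bar\lambda\ge\lambda_0$ and $\bar c$ are given. This expression increases with $\log\zeta_l$, with slope between $\bar\lambda$ and $\bar\lambda+B^2$. We bisect on its common value and on each $\log\zeta_l$, and then normalize. The result is the exact minimizer for a vector within $\tau_q/8$ of $\bar c$, which is within the error allowed above.

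The same condition shows that the range of the components of $\lambda\log\zeta_t$ on each simplex grows at most linearly in $t$. Hence the bound on the linear coefficients grows by a factor $O(\bar t)$ per level, starting from $O(B^2)$. Each minimization therefore costs $N(q\log B)^{O(1)}$ operations.

*The total cost.* Over the whole recursion, level $j<q$ performs at most $(O(\beta q\log B))^{j+1}$ steps. Each step costs $O(\mathcal T/(\beta^j\lambda_0))$ operations for its products, plus at most two minimizations. The sum over $j$ is $\mathcal T\beta\lambda_0^{-1}(q\log B)^{O(q)}$, which is the stated bound. □

## 6. Complexity of the algorithm.

We can now prove the main result.

**Proposition 6.1.** *There are an absolute constant $c$ and a randomized algorithm with the following property. Given a discounted MDP with $n$ states, $m$ controls per state, and costs in $[0,1]$, a number $\epsilon\in(0,1)$, and a positive integer $q\le\Lambda$, the algorithm returns a deterministic $\epsilon$-optimal policy. Its expected number of operations is at most*

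$$m\,n^{2+1/q}\left(\log\frac{4mn}{(1-\alpha)\epsilon}\right)^{cq}.$$

*In particular, if $\Lambda=n^{o(1)}$, then $mn^{2+o(1)}$ operations suffice.*

*Proof.* We first show how to solve an improvement problem $(x,\Gamma,\pi)$. Compute $W$ as in Proposition 4.1, and $\tilde\sigma$ with $\sigma_x\le\tilde\sigma\le2\sigma_x$. Put

$$N_1=2(K+3)n,\qquad N_2=3\Theta\Gamma .$$

Let $\zeta^1$ range over distributions on the state-control pairs and one dummy index. Let $\zeta^2$ range over distributions on the columns of $[W,-W]$. These represent the vectors

$$\xi(\ell)=N_1\zeta^1(\ell)/\tilde\sigma(\ell),\qquad J=N_2\,[W,-W]\,\zeta^2 .$$

Let $M$ have the entries $\pm(AW)(\ell,\cdot)/(2\tilde\sigma(\ell))$, and a zero row for the dummy index. Define

$$f(\zeta)=\frac1{2N_1N_2}\Big(s'\xi+\rho'J-\frac\Gamma4\sum_\ell\pi(\ell)\log\big(x(\ell)+\xi(\ell)\big)\Big).$$

Up to a constant, $f$ has the form (5.1).

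We check the hypotheses of Proposition 5.1. Lemma 2.1(a) and Proposition 4.1(a) give $|M|\le1$. Row $\ell$ of $M$ is row $\ell$ of $XA[W,-W]$ divided by $2x(\ell)\tilde\sigma(\ell)$, and this divisor is at least $1/m$. So an error of $\delta/m$ in $XAW$ causes an error of at most $\delta$ in $M$. By Proposition 4.1(c), we may take $\mathcal T=\tilde O(m\bar n)$. We choose

$$\eta=\frac\Gamma{16N_1N_2}=\frac1{96(K+3)\Theta n}.$$

By Proposition 3.2, we may take $\log B=O(\Lambda^2)$.

Let $\zeta$ satisfy (5.2), and let $(\xi,J)$ be the vectors it represents. Consider any $\xi^\circ$ and $w$ that satisfy (3.2). We have $\tilde\sigma'\xi^\circ\le N_1$. By Proposition 4.1(b), the vector $J^\circ=L^{-1}w$ equals $Wy$ for some $y$ with $\|y\|_1\le N_2$. Hence $(\xi^\circ,J^\circ)$ is represented by some $\zeta^\circ\in Z$. Multiplying Equation (5.2) by $2N_1N_2$, we obtain

$$(s+AJ)'(\xi-\xi^\circ)+(\rho-A'\xi)'(J-J^\circ)+\frac\Gamma4\sum_\ell\pi(\ell)\frac{\xi^\circ(\ell)-\xi(\ell)}{x(\ell)+\xi(\ell)}\le\frac\Gamma8 .$$

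The terms in $J$ cancel, because $A'\xi^\circ=\rho$. Also, $(A'\xi-\rho)'J^\circ=w'(z-\mathbf 1)$. Thus (3.1) holds with $\Gamma/8$ to spare, which absorbs the negligible errors in computing $s$ and $W'\rho$.

Since $E[\bar n]=\tilde O(n)$ and $1/\eta=n\Lambda^{O(q)}$, the expected cost of one improvement problem is $mn^{2+1/q}\Lambda^{O(q)}$. The algorithm of §3 solves $O(\Lambda T)$ such problems. Its other work is $\tilde O(mn^2)$.

By Proposition 3.2, evaluating the final policy gives a vector $J$ with $\|J-J^*\|_\infty\le\epsilon/(8H)$. Its Bellman residual then satisfies

$$\max_i\Big|\min_u\,(g-AJ)(i,u)\Big|\le\frac\epsilon{4H}. \tag{6.1}$$

Conversely, suppose that (6.1) holds, and let $\mu$ attain the minima. Then $J^*$ and $J_\mu$ are both within $\epsilon/4$ of $J$. So $\mu$ is $\epsilon/2$-optimal, and by §2.1 it is $\epsilon$-optimal for the original MDP.

Condition (6.1) can be checked in $O(mn^2)$ operations. We abandon a run that exceeds ten times the above bound on the expected cost, and we repeat until (6.1) holds. By Markov's inequality and the negligible failure probabilities of the subroutines, each run succeeds with probability at least $1/2$. This proves the first assertion.

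For the second, take $q=\lceil\sqrt{\log n/\log\Lambda}\,\rceil$. □

## 7. Conclusions.

A discounted MDP given by its transition table can be solved to high accuracy in almost linear time, with only polylogarithmic dependence on the horizon for each fixed exponent. The exploratory policy plays two roles. Its coverage of an optimal policy limits the accuracy needed in the improvement step to about $1/n$. Its stopped evaluations supply coordinates in which that accuracy costs about one pass over the table.

The result has several limitations. It counts arithmetic operations rather than bit operations, and its logarithmic factors are too large for it to suggest a practical method. The factor $n^{1/q}\Lambda^{O(q)}$ arises from the recursions in §§4 and 5, and we do not know whether it can be replaced by a fixed power of $\Lambda$. Finally, the bound is almost linear in the size of the full table. We have not obtained a bound that is almost linear in the number of nonzero transition probabilities of a sparse model.
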